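# Learning a Cooling Schedule for Reversible Simulated Annealing Uniformly in Time and Inverse Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many problem instances are needed to learn a cooling schedule for simulated annealing. For schedules of length $m$, the known upper bound has order $\sqrt m$, and polynomial growth in $m$ is unavoidable on unrestricted search graphs. We show that the length is irrelevant for the lazy Metropolis algorithm on undirected graphs. If the graphs have size at most $e^N$ and the energies lie in $\{0,\dots,M\}$, then $\tilde O(N^2M^2/\varepsilon^2)$ instances suffice, simultaneously for all lengths and all temperatures. The proof reduces the space of schedules to a bounded region and estimates the Rademacher complexity there. It also shows that every cooling schedule can be replaced, on all instances at once, by one with polynomially many plateaus. Conversely, $\tilde\Omega(N^{3/2}M^{1/2}/\varepsilon^2)$ instances are necessary, and exponentially many are necessary on directed graphs.

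## 1. Introduction

The success of simulated annealing (SA) depends on a hyperparameter with as many coordinates as the algorithm has steps. Given an energy $H$ on the vertices of a graph, step $k$ proposes a random neighbour $y$ of the current vertex $x$ and accepts it with probability

$$\exp\{-\beta_k(H(y)-H(x))^+\}.\tag{1.1}$$

The nondecreasing sequence $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$ of inverse temperatures is the cooling schedule. It is usually tuned on sample instances and then used on new ones, so one wants to know how many samples make the tuning reliable.

Blum, Dan and Seddighin [2] formulated this question in the framework of [8]; see [7, 14] for the corresponding question for gradient methods. For bounded integer energies, they proved that the number $n$ of instances needed to learn a nearly optimal schedule of length $m$ satisfies

$$\tilde\Omega(m^{1/3})\le n\le\tilde O(m^{1/2}).\tag{1.2}$$

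They asked whether a polylogarithmic dependence on $m$ is possible. Their lower bound excludes it when no restriction is placed on the search graph.

However, the graphs in that lower bound grow with $m$. In applications the graph is fixed by the problem, it is normally undirected, and the user chooses $m$. On hard instances $m$ must be very large: logarithmic cooling [9] takes exponentially many steps to reach a low temperature. The upper bound in (1.2) is then exponential too. To our knowledge, it has remained open whether, on undirected graphs, polynomially many instances suffice for schedules of every length. Perturbation bounds for Markov chains [12, 13] do not decide this, because they grow with the mixing time.

Our first main result, Theorem 2.2, answers the question affirmatively. We follow an idea of Suzuki [15], who removed the time and the inverse temperature from the generalization bound of Langevin dynamics by passing to a bounded region and using Rademacher complexity on it. In [15] the region is a ball of model parameters, and dissipativity justifies the reduction. Here the time and the inverse temperature are themselves the parameters being learned. We justify the reduction by showing that a schedule outside a bounded region behaves like one inside it.

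Our second main result, Theorem 2.3, shows that polynomial dependence on the size parameters is necessary, and that the first result fails for directed graphs.

Section 2 states the results, and Sections 3 and 4 prove them. The estimates on Markov chains used in Section 3 are proved in the Appendix.

## 2. Main Result

An *instance* is a tuple $z=(V,w,H,A,\mu,u)$ consisting of:

- a finite set $V$ and edge weights $w:V\times V\to\{0\}\cup[1,\infty)$, with loops allowed and $w(x):=\sum_yw(x,y)>0$;
- an energy $H$ on $V$ and an initial law $\mu$;
- a possibly empty set $A\subset V$ of acceptable solutions, and a payoff $u:V\to[0,1]$ equal to $1$ on $A$.

The algorithm starts from $X_0\sim\mu$ and stops moving when it enters $A$. Outside $A$, step $k$ does nothing with probability $1/2$. Otherwise it proposes $y$ with probability $w(x,y)/w(x)$ and accepts it according to (1.1). The *score* of the schedule is

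$$s(\boldsymbol\beta;z)=E[u(X_m)].$$

The choice $u=1_A$ gives the probability of finding an acceptable solution. The choice $A=\emptyset$ gives any bounded function of the final state.

Let $\mathcal B_m$ be the set of nondecreasing sequences in $[0,\infty)^m$, and let $\mathcal B=\bigcup_{m\ge0}\mathcal B_m$. For independent instances $z_1,\dots,z_n$ with law $\mathcal D$, put

$$S(\boldsymbol\beta)=E_{z\sim\mathcal D}[s(\boldsymbol\beta;z)],\qquad S_n(\boldsymbol\beta)=\frac1n\sum_{i=1}^ns(\boldsymbol\beta;z_i).$$

**Assumption 2.1.** For given $N\ge2$ and an integer $M\ge1$, every instance satisfies:

1. $w(x,y)=w(y,x)$ for all $x,y$;
2. $\sum_xw(x)\le e^N$;
3. $H$ takes values in $\{0,1,\dots,M\}$.

For example, for satisfiability with single-variable flips, $N$ is linear in the number of variables and $M$ is the number of clauses. We write $\Lambda=M(N+\log M)$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

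**Theorem 2.2.** *Under Assumption 2.1, the following hold.*

*(1) For each $\varepsilon\in(0,1)$ there is a finite set $\mathcal C_\varepsilon\subset\mathcal B$, depending only on $N,M,\varepsilon$, whose members use a common grid of at most $C\Lambda^2\varepsilon^{-1}\log^2(e/\varepsilon)$ inverse temperatures, with*

$$\log|\mathcal C_\varepsilon|\le C\Lambda^2(\log\Lambda)\,\varepsilon^{-1}\log^3(e/\varepsilon).\tag{2.1}$$

*For every $\boldsymbol\beta\in\mathcal B$, some $\boldsymbol\beta'\in\mathcal C_\varepsilon$, no longer than $\boldsymbol\beta$, satisfies $\sup_z|s(\boldsymbol\beta;z)-s(\boldsymbol\beta';z)|\le\varepsilon$.*

*(2) For every $\mathcal D$ and $n$,*

$$E\Big[\sup_{\boldsymbol\beta\in\mathcal B}|S(\boldsymbol\beta)-S_n(\boldsymbol\beta)|\Big]\le C\Lambda\sqrt{\frac{\log\Lambda}{n}}.\tag{2.2}$$

By McDiarmid's inequality, once $n\ge C(\Lambda^2\log\Lambda+\log(1/\delta))/\varepsilon^2$, maximizing $S_n$ over $\mathcal B_m$ to within $\varepsilon/2$ gives an $\varepsilon$-optimal schedule with probability $1-\delta$. One sample serves all $m$.

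For the second result, a *learning rule* is any possibly randomized map from $(z_1,\dots,z_n)$ to a schedule $\hat{\boldsymbol\beta}\in\mathcal B_m$. We say that a class of instances is *$D$-hard at length $m$* if, for every $n$ and every learning rule, some $\mathcal D$ on the class satisfies

$$\sup_{\boldsymbol\beta\in\mathcal B_m}S(\boldsymbol\beta)-E[S(\hat{\boldsymbol\beta})]\ge\frac1{15}\min\Big\{1,\sqrt{\frac Dn}\Big\}.\tag{2.3}$$

**Theorem 2.3.** *For sufficiently large $N$, the following hold.*

*(1) The instances satisfying conditions 2 and 3 of Assumption 2.1 with $M=1$ are $e^{cN}$-hard at some length $m\le e^N$.*

*(2) If $1\le M\le e^{N/40}$, the instances satisfying all of Assumption 2.1 are $D$-hard at some length $m\le e^N$, with*

$$D\ge cN^{3/2}\sqrt{M/\log(NM)}.$$

For exponentially long schedules, (2.2) replaces the exponential upper bound in (1.2) by a polynomial one. Theorem 2.2 (1) contrasts with the unrestricted model, where a temperature grid needs $\tilde\Omega(\sqrt m)$ points [2]. Cot and Catoni [5] studied piecewise constant schedules with good asymptotic convergence exponents. Theorem 2.2 (1) instead reproduces the score of any given schedule at its finite horizon.

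**Remark 2.4.** We do not determine the optimal polynomial. For bounded $M$, the theorems place the exponent of $N$ between $3/2$ and $2$. The proof uses the holding probability $1/2$, which amounts to adding loops to the graph.

## 3. Proof of Theorem 2.2

Let $P_\beta$ be the transition matrix at inverse temperature $\beta$, restricted to $V\setminus A$, and put $U(\boldsymbol\beta)=P_{\beta_1}\cdots P_{\beta_m}$. For a matrix, $\|\cdot\|$ denotes the largest absolute row sum, so $\|P_\beta\|\le1$. Since $1-s(\boldsymbol\beta;z)=\mu U(\boldsymbol\beta)(1-u)$,

$$|s(\boldsymbol\beta;z)-s(\boldsymbol\beta';z)|\le\|U(\boldsymbol\beta)-U(\boldsymbol\beta')\|.\tag{3.1}$$

We begin with schedules whose inverse temperatures are bounded.

**Lemma 3.1.** *Let $b\ge1$, $p=N+bM$, $\varepsilon\in(0,1)$ and $K=\lceil240\,bMp/\varepsilon\rceil$. There is a set $\mathcal C$ of schedules with values in $\{0,b/K,\dots,b\}$ such that $\log|\mathcal C|\le CK\log(p/\varepsilon)$ and the following holds. For every schedule $\boldsymbol\beta$ with values in $[0,b]$, some $\boldsymbol\beta'\in\mathcal C$, no longer than $\boldsymbol\beta$, satisfies $\|U(\boldsymbol\beta)-U(\boldsymbol\beta')\|\le\varepsilon$ for every instance.*

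*Proof.* Round each $\beta_k$ down to a multiple of $b/K$. By Lemma A.4 this changes $U$ by at most $120Mp\,b/K\le\varepsilon/2$. The rounded schedule consists of $K+1$ plateaus, some possibly empty.

Next we round their lengths. Put $\eta=\varepsilon/(2K+2)$ and $\rho=\eta/(48p)$, and define

$$t_0=0,\qquad t_{i+1}=t_i+1+\lfloor\rho(t_i+1)\rfloor.$$

Stop at the first index $J$ with $t_J\ge e^{2p}(p+\log(2/\eta))$. Since $t_{i+1}+1\ge(1+\rho)(t_i+1)$, we have $J\le C(p/\eta)^2$.

Let $\beta\in[0,b]$. If $t_i\le t<t_{i+1}$, then $\|P_\beta^t-P_\beta^{t_i}\|\le\eta$ by (A.5). If $t\ge t_J$, then $\|P_\beta^t-P_\beta^{t_J}\|\le\eta$ by (A.3). Rounding each plateau length down to $\{t_0,\dots,t_J\}$ therefore changes $U$ by at most $(K+1)\eta=\varepsilon/2$. At most $(J+1)^{K+1}$ schedules result, and $K\le Cp^2/\varepsilon$ gives the stated count. ∎

We now remove the bound on the inverse temperature. Take $b=C_0(N+\log(M/\varepsilon))$ with $C_0\ge12$, so that $p\le2bM$. By Lemma A.7, the part of a schedule on which $\beta_k>b$ can be replaced by a plateau at $b$ that is no longer and does not depend on the instance. The change in $U$ is at most $Cp^3e^{-b/4}$, which is at most $\varepsilon/2$ for a large enough absolute constant $C_0$.

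Apply Lemma 3.1 with accuracy $\varepsilon/2$ to the resulting schedule. Since $bM\le p\le C\Lambda\log(e/\varepsilon)$, part (1) follows from (3.1).

By part (1), $\mathcal C_\varepsilon$ gives an $\varepsilon$-cover of $\{s(\boldsymbol\beta;\cdot):\boldsymbol\beta\in\mathcal B\}$ in the supremum norm. Theorem A.8 and (2.1) bound the left side of (2.2) by

$$C\Lambda\sqrt{\frac{\log\Lambda}{n}}\int_0^1\varepsilon^{-1/2}\log^{3/2}(e/\varepsilon)\,d\varepsilon.$$

The integral is finite, which proves part (2). ∎

## 4. Proof of Theorem 2.3

We construct instances that wait for a prescribed time and then measure the temperature by repeated uphill trials. The use of a long graph that is sensitive to one temperature comes from [2].

Put $L=N/16$ and let $\ell$ be an integer with $10^4\le\ell\le e^{L/2}/1000$. Define

$$\delta=\frac{10}{\sqrt\ell},\qquad D=\Big\lfloor\frac{L}{4\delta}\Big\rfloor,\qquad b_j=L+(2j-1)\delta,\qquad t_j=e^{6L}(1+4\delta)^j,\qquad m=\lfloor t_D\rfloor.$$

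Then $D\ge cN\sqrt\ell$, $m\le e^{7L}$, and $b_j\le3L/2$ for $j\le D$. For $\omega\in\{\pm1\}^D$, define $\boldsymbol\beta^\omega\in\mathcal B_m$ by

$$\beta^\omega_k=L\quad(k\le t_0),\qquad\beta^\omega_k=b_j-\omega_j\delta\quad(t_{j-1}<k\le t_j).$$

Below we construct instances $z^{(1)},\dots,z^{(D)}$ with $A=\emptyset$ such that $f_j(\boldsymbol\beta):=2s(\boldsymbol\beta;z^{(j)})-1$ satisfies

$$\omega_jf_j(\boldsymbol\beta^\omega)\ge0.9\qquad\text{for all }\omega,j.\tag{4.1}$$

This implies (2.3) by Assouad's argument. Put $\gamma=\frac12\min\{1,\sqrt{D/n}\}$. Let $\mathcal D_\omega$ choose $j$ uniformly and return $z^{(j)}$ with probability $(1+\gamma\omega_j)/2$. Otherwise it returns the same instance with $u$ replaced by $1-u$. Then

$$S(\boldsymbol\beta)=\frac12+\frac{\gamma}{2D}\sum_j\omega_jf_j(\boldsymbol\beta).$$

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is

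$$\frac nD\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\gamma^2}{D}\le\frac34.$$

By Pinsker's inequality their total variation distance is at most $0.62$. Hence, for uniformly random $\omega$, every learning rule has $E[\omega_jf_j(\hat{\boldsymbol\beta})]\le0.62$. By (4.1), the left side of (2.3) averages at least $\frac\gamma2(0.9-0.62)=0.14\gamma$. This gives (2.3) for some $\omega$.

### 4.1. Proof of (1)

Fix $j$. The vertices are the pairs $(i,v)$ with $0\le i\le2\ell$ and $0\le v\le(i-\ell)^+$. For $\ell\le i<2\ell$ we add the triples $(i,v,\sigma)$ with $\sigma\in\{0,1\}$. There are three types of arrows, with the following proposal probabilities $q(x,y)=w(x,y)/(2w(x))$:

$$\begin{aligned}
&\text{(a)}\quad(i,0)\to(i+1,0)\quad(i<\ell),&&q=a_j:=\frac{\ell}{(1+2\delta)t_{j-1}},\\
&\text{(b)}\quad(i,v)\to(i,v,\sigma),&&q=e^{-3L+\sigma b_j},\\
&\text{(c)}\quad(i,v,\sigma)\to(i+1,v+\sigma),&&q=e^{-3L}.
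\end{aligned}$$

All these numbers lie in $[e^{-7L},e^{-L}]$, and $a_j\le e^{-3L}$. The chain starts at $(0,0)$. The payoff is $1$ at the vertices $(2\ell,v)$ with $v>\ell/2$ and $0$ elsewhere.

Set $H(i,v)=0$ and $H(i,v,\sigma)=\sigma$. Set $w(x)=e^{7L}$, give each arrow the weight $2qw(x)\ge1$, and put the remaining weight on a loop. There are at most $e^L$ vertices, so conditions 2 and 3 hold.

Run $\boldsymbol\beta^\omega$. The arrival time at $(\ell,0)$ is a sum of $\ell$ independent geometric variables. Its mean is $(1+2\delta)t_{j-1}$, and its variance is at most the squared mean divided by $\ell$. By Chebyshev's inequality it lies between $(1+\delta)t_{j-1}$ and $(1+3\delta)t_{j-1}$, except with probability $0.015$. In that case, at least the next $e^{5L}$ steps use the inverse temperature $b_j-\omega_j\delta$.

At this temperature the remaining $2\ell$ moves take at most $2\ell e^{3L}\le e^{4L}$ steps in expectation. They therefore finish in time except with probability $e^{-L}$. The $\ell$ chosen values of $\sigma$ are independent, with mean $1/(1+e^{-\omega_j\delta})$. This mean differs from $1/2$ by at least $\delta/5$, in the direction of $\omega_j$. By Hoeffding's inequality, the final value of $v-\ell/2$ has the sign of $\omega_j$ except with probability $e^{-8}$.

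The total failure probability is below $0.02$, so (4.1) holds. Taking $\ell=\lfloor e^{L/2}/1000\rfloor$ gives $D\ge e^{cN}$. ∎

### 4.2. Proof of (2)

Let $\ell$ be the largest integer with $4\ell\log(1000\ell)<LM$. Then $\ell\ge cNM/\log(NM)$, so $D$ has the required size. Since $\ell<LM\le Le^{0.4L}$, this $\ell$ is admissible for large $N$.

Put $g=\log(1000\ell)\le L/2$ and $r_i=\lfloor2gi/L\rfloor$. Then $r_{i+1}-r_i\in\{0,1\}$ and $r_{2\ell}\le M-1$. Keep the vertices, arrows, numbers $q$, starting point and payoff of Section 4.1, and set

$$\begin{aligned}
H(i,v)&=M-1-r_i,&\log w(i,v)&=7L+2gi-Lr_i+7L\cdot1_{\{i=2\ell\}},\\
H(i,v,\sigma)&=H(i,v)+\sigma,&\log w(i,v,\sigma)&=\log w(i,v)+g+\sigma b_j.
\end{aligned}$$

For each arrow $x\to y$, put $w(x,y)=w(y,x)=2qw(x)\ge1$. The reverse proposal probability $qw(x)/w(y)$ is at most $e^{-L/2}$ for all three types. Each vertex meets at most four arrows, so at least half of its prescribed weight remains, and we put it on a loop. Since $w(x)\le e^{15L}$, Assumption 2.1 holds.

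The forward transition probabilities are exactly those of Section 4.1. The backward ones follow from detailed balance with respect to $w(x)e^{-\beta H(x)}$. For $\beta\ge L$, they are at most

$$\text{(a)}\ \ a_je^{-g},\qquad\text{(b)}\ \ e^{-3L-g},\qquad\text{(c)}\ \ e^{-3L-g+\sigma(b_j-\beta)}.$$

In (c) there is a further factor $e^{-7L}$ when the arrow ends at a final vertex $(2\ell,v)$.

Call a pair consisting of a step $k$ and a vertex *regular* if $k>t_{j-1}$, or if the vertex is $(i,0)$ with $i\le\ell$. For $k>t_{j-1}$ we have $\beta_k^\omega\ge b_j-\delta$, and each vertex has at most two incoming arrows. Thus, at a regular pair with a nonfinal vertex, the probability of moving backward is at most $4e^{-g}$ times that of moving forward. At a regular pair with a final vertex it is at most $4e^{-10L}$.

Couple this chain with the directed one until its first backward move. The directed chain makes at most $3\ell$ moves, so the probability of separating at a regular pair is at most

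$$12\ell e^{-g}+4me^{-10L}\le0.013.$$

On the successful event of Section 4.1, the directed chain visits only regular pairs. The total failure probability is therefore below $0.05$, and (4.1) follows. ∎

## A. Appendix

Assumption 2.1 is in force throughout. We fix $b\ge1$ and write $p=N+bM$.

### A.1. Difference between two bounded schedules

Extend functions on $V\setminus A$ by zero on $A$, and put

$$\pi_\beta(x)=w(x)e^{-\beta H(x)},\qquad c_\beta(x,y)=\tfrac12w(x,y)e^{-\beta\max\{H(x),H(y)\}}.$$

The matrix $G_\beta=I-P_\beta$ acts by

$$G_\beta f(x)=\frac1{\pi_\beta(x)}\sum_{y\in V}c_\beta(x,y)(f(x)-f(y)),\qquad x\notin A.$$

It is self-adjoint on the complex space $\ell^2(\pi_\beta)$, whose norm we denote by $\|\cdot\|_\beta$. Its quadratic form is $\mathcal E_\beta(f)=\frac12\sum_{x,y}c_\beta(x,y)|f(x)-f(y)|^2$. Since $\sum_yc_\beta(x,y)\le\pi_\beta(x)/2$, we have $0\le G_\beta\le I$. For $0\le\beta\le\beta'\le b$,

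$$e^{-bM/2}\|f\|_\infty\le\|f\|_\beta\le e^{N/2}\|f\|_\infty,\tag{A.1}$$

$$\|f\|_\beta^2\le e^{M(\beta'-\beta)}\|f\|_{\beta'}^2,\qquad\mathcal E_\beta(f)\le e^{M(\beta'-\beta)}\mathcal E_{\beta'}(f).\tag{A.2}$$

Let $\Pi_\beta$ be the orthogonal projection onto $\ker G_\beta$.

**Lemma A.1.** *For $\beta\in[0,b]$, every nonzero eigenvalue of $G_\beta$ is at least $e^{-2p}$. Consequently,*

$$\|P_\beta^t-\Pi_\beta\|\le e^{p/2}\exp(-te^{-2p}).\tag{A.3}$$

*Proof.* Take a real eigenfunction $f$ with nonzero eigenvalue, normalized so that $f(x)=\|f\|_\infty=1$. The connected component of $x$ contains a point where $f\le0$: either it meets $A$, or its indicator lies in $\ker G_\beta$ and is orthogonal to $f$.

Join $x$ to this point by a path with fewer than $e^N$ edges. Each edge has $c_\beta\ge\frac12e^{-bM}$, so the Cauchy–Schwarz inequality gives $\mathcal E_\beta(f)\ge\frac12e^{-bM-N}$. As $\|f\|_\beta^2\le e^N$, the eigenvalue is at least $\frac12e^{-bM-2N}\ge e^{-2p}$. The spectral theorem and (A.1) give (A.3). ∎

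The spectral gap is exponentially small, but the next lemma lets us pay only its logarithm.

**Lemma A.2.** *Let $\Phi$ be a matrix polynomial with real coefficients, and let $a\ge1$ and $r>0$. Suppose that $\|\Phi(\zeta)\|\le e^a$ for complex $|\zeta|\le r$, and that $\|\Phi(\zeta)\|\le1$ on $[-r,r]$. Then $\|\Phi'(0)\|\le12a/r$.*

*Proof.* It suffices to consider $\phi(\zeta)=(\Phi(\zeta)f)(x)$ with $f$ real and $\|f\|_\infty\le1$. Let $q$ be its Taylor polynomial of degree $d=\lceil2a\rceil$. By Cauchy's estimates, $|\phi-q|\le e^a2^{-d}\le1$ on $[-r/2,r/2]$, so $|q|\le2$ there. Bernstein's inequality, $|q'(0)|\le(d/\rho)\max_{[-\rho,\rho]}|q|$, gives $|\phi'(0)|\le4d/r\le12a/r$. ∎

**Lemma A.3.** *On a Hilbert space, let $0\le G\le I$ be self-adjoint and let $W$ have operator norm at most $1/2$. Then*

$$\|v-G^{1/2}(I+W)G^{1/2}v\|^2\le\|v\|^2-\tfrac34\|G^{1/2}v\|^2.$$

*Proof.* With $h=G^{1/2}v$, the left side is at most

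$$\|v\|^2-2\operatorname{Re}\langle(I+W)h,h\rangle+\|(I+W)h\|^2=\|v\|^2-\|h\|^2+\|Wh\|^2.\qquad∎$$

A change of temperature perturbs both $c_\beta$ and $\pi_\beta$. We complexify the two perturbations separately and control them in different norms. Complex perturbation of forms is classical [10]. Related estimates appear in [3] for symmetric semigroups and in [1] for time-dependent forms.

**Lemma A.4.** *For every $m$ and all $\boldsymbol\beta,\boldsymbol\beta'\in\mathcal B_m$ with values in $[0,b]$,*

$$\|U(\boldsymbol\beta)-U(\boldsymbol\beta')\|\le120\,Mp\,\max_k|\beta_k-\beta_k'|.$$

*Proof.* These schedules form a convex set. It therefore suffices to bound by $120Mp$ the derivative of $U$ at such a schedule in any direction $\xi\in[-1,1]^m$.

Define $\tilde G_\beta$ like $G_\beta$, with $c_\beta(x,y)$ multiplied by $\max\{H(x),H(y)\}$. Then $\partial_\beta G_\beta=HG_\beta-\tilde G_\beta$, where $H$ acts by multiplication. Abbreviate the subscript $\beta_k$ to $k$. The derivative in question equals $\Phi_1'(0)+\Phi_2'(0)$, where the ordered products $\Phi_1,\Phi_2$ are

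$$\Phi_1(\zeta)=\prod_{k=1}^m\big(I-G_k+\zeta\xi_k\tilde G_k\big),\qquad\Phi_2(\zeta)=\prod_{k=1}^m\big(I-(I+\zeta\xi_kH)G_k\big).$$

Let $|\zeta|\le r=1/(2M)$. For real $\zeta$, each factor is obtained from $P_k$ by multiplying the jump probabilities by numbers in $[1/2,3/2]$ and adjusting the diagonal. By laziness it remains substochastic. Hence $\|\Phi_1\|,\|\Phi_2\|\le1$ on $[-r,r]$. Now let $\zeta$ be complex.

*Bound for $\Phi_1$.* Since $0\le\tilde G_k\le MG_k$ on $\ell^2(\pi_k)$, we can write $\tilde G_k=G_k^{1/2}Z_kG_k^{1/2}$ with $0\le Z_k\le MI$. By Lemma A.3, the $k$th factor is a contraction for $\|\cdot\|_k$. The changes of norm in (A.2) cost at most $e^{bM/2}$ in total, because the schedule is monotone. With (A.1), this gives $\|\Phi_1(\zeta)\|\le e^p$.

*Bound for $\Phi_2$.* Let $\|f_m\|_\infty\le1$ and define $f_{k-1}=f_k-(I+\zeta\xi_kH)G_kf_k$, so that $f_0=\Phi_2(\zeta)f_m$. Apply Lemma A.3 to $v=G_k^{1/2}f_k$ and $W=\zeta\xi_kH$, and then use Lemma A.1:

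$$\mathcal E_k(f_{k-1})\le\mathcal E_k(f_k)-\tfrac34\|G_kf_k\|_k^2\le\big(1-\tfrac34e^{-2p}\big)\mathcal E_k(f_k).$$

Together with (A.2) and $\mathcal E_m(f_m)\le e^N$, this yields $\mathcal E_k(f_k)\le e^p(1-\frac34e^{-2p})^{m-k}$. Since $\|G_kf_k\|_k^2\le\mathcal E_k(f_k)$,

$$\|f_{k-1}-f_k\|_\infty\le\tfrac32e^{bM/2}\mathcal E_k(f_k)^{1/2}\le\tfrac32e^p\big(1-\tfrac38e^{-2p}\big)^{m-k}.$$

Summing over $k$ gives $\|\Phi_2(\zeta)\|\le1+4e^{3p}\le e^{4p}$.

Lemma A.2 now gives $\|\Phi_1'(0)\|\le24Mp$ and $\|\Phi_2'(0)\|\le96Mp$. ∎

**Lemma A.5.** *For $\beta\in[0,b]$, integers $t,t'\ge0$ and $i\in\{1,2\}$,*

$$\|P_\beta^tG_\beta^i\|\le\Big(\frac{48p}{t+1}\Big)^i,\tag{A.4}$$

$$\|P_\beta^t-P_\beta^{t'}\|\le48p\,\frac{|t-t'|}{t+1}.\tag{A.5}$$

*Proof.* Consider $\Phi(\zeta)=(I-(1+\zeta)G_\beta)^{t+1}$ for $|\zeta|\le1/2$. It is substochastic for real $\zeta$, and its norm is at most $e^p$ by Lemma A.3 and (A.1). Lemma A.2 gives $\|P_\beta^tG_\beta\|\le24p/(t+1)$. Writing $P_\beta^tG_\beta^2=(P_\beta^{\lfloor t/2\rfloor}G_\beta)(P_\beta^{\lceil t/2\rceil}G_\beta)$ completes (A.4).

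If $t'+1\ge(t+1)/2$, then (A.5) follows by summing the bounds $24p/(k+1)$ on the increments $P_\beta^kG_\beta$. Otherwise its right side exceeds $2$, and it is trivial. ∎

### A.2. Difference between a cold schedule and a constant schedule

In this subsection $b\ge12N$ and $\eta=72e^{-b/4}$. Spanning trees are a classical tool for low-temperature asymptotics [6]. On an undirected graph we can also exchange single edges, which gives constants polynomial in the size of the graph.

**Lemma A.6.** *Let $\Delta\ge0$ be an integer, let $e^{-b/2}\le\lambda\le e^{b/2}$, and put $R(\beta)=(I+\lambda e^{\beta\Delta}G_\beta)^{-1}$. The total variation of $R$ on $[b,\infty)$, in the norm $\|\cdot\|$, is at most $\eta$. The same holds for $\beta\mapsto\Pi_\beta$.*

*Proof.* Form a network with conductances $c_\beta$. Add a vertex $\partial$ and identify all vertices of $A$ with it, keeping parallel edges and discarding loops. Join each $x\notin A$ to $\partial$ by an additional edge $e_x$ of conductance $\pi_\beta(x)/(\lambda e^{\beta\Delta})$.

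The probability $\psi(x)$ that the network walk from $x$ first enters $\partial$ through $e_y$ solves $(I+\lambda e^{\beta\Delta}G_\beta)\psi=1_{\{y\}}$. It therefore equals $R(\beta)(x,y)$.

Choose a spanning tree $\mathcal T$ with probability proportional to the product of its conductances. By Wilson's theorem [17], its path from $x$ to $\partial$ has the law of the loop-erased network walk. Hence $R(\beta)(x,y)$ is the probability of the event $F_{x,y}$ that this path ends with $e_y$.

Every conductance has the form $\gamma_ee^{-\beta h_e}$ with $h_e$ an integer. There are at most $2e^N$ edges, and the ratio of any two prefactors $\gamma_e$ is at most $2e^{N+b/2}$. Let $h(\mathcal T)$ be $\sum_{e\in\mathcal T}h_e$ minus its minimum over spanning trees, and put

$$Z_i=\sum_{h(\mathcal T)=i}\ \prod_{e\in\mathcal T}\gamma_e.$$

A spanning tree that is not minimal admits an exchange of one edge that strictly decreases $h$. Any given tree arises by such an exchange from at most $4e^{2N}$ trees. Thus, for $i\ge1$,

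$$Z_i\le\kappa\sum_{l<i}Z_l,\qquad\kappa=8e^{3N+b/2},$$

and so $Z_i\le(1+\kappa)^iZ_0$. For $\beta\ge b$, the number $\theta=(1+\kappa)e^{-\beta}$ is at most $9e^{-b/4}\le1/2$. Therefore $E[h(\mathcal T)]\le\sum_{i\ge1}i\theta^i\le4\theta$.

Differentiating the tree weights gives $R'(\beta)(x,y)=-\operatorname{Cov}(1_{F_{x,y}},h(\mathcal T))$. For fixed $x$ the events $F_{x,y}$ are disjoint, so

$$\|R'(\beta)\|\le2E[h(\mathcal T)]\le8(1+\kappa)e^{-\beta}.$$

Integration over $[b,\infty)$ proves the first claim. For the second, take $\lambda=1$ and let $\Delta\to\infty$. Then $R(\beta)\to\Pi_\beta$ pointwise, and the bound on the variation passes to the limit. ∎

We now replace the cold part of a schedule by a constant one. Freezing the temperature after a time change is used in [4, 15] over a limited window. To cover windows of any length, we use a different time change on each dyadic time scale. The comparison uses resolvents, as in the Trotter–Kato theorem [10]; see also [11].

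**Lemma A.7.** *Let $b\le\beta_1\le\dots\le\beta_m$. There is an integer $0\le t\le m$, depending only on the schedule and on $b,N,M$, such that every instance satisfies*

$$\|P_{\beta_1}\cdots P_{\beta_m}-P_b^t\|\le Cp^3e^{-b/4}.$$

*Proof.* Write $P=P_b$ and $G=G_b$. For each $j\ge0$ choose an integer $\Delta_j\ge0$ with $|\log2^j-b\Delta_j|\le b/2$. Set $\tau_0=0$. Recursively, assign step $k$ to *block $j$* if $2^j\le\tau_{k-1}+1<2^{j+1}$, and put

$$\alpha_k=e^{-(\beta_k-b)\Delta_j}\in(0,1],\qquad\tau_k=\tau_{k-1}+\alpha_k,\qquad Q_k=\prod_{i\le k}(I-\alpha_iG).$$

Let $T=\lceil e^{3p}\rceil$. Let $k_*$ be the first $k$ with $\tau_k\ge T$, or $m$ if there is none. We take $t=\lfloor\tau_{k_*}\rfloor$.

*Step 1: bounds on $Q_k$.* We have $Q_k=E[P^{J_k}]$, where $J_k$ is a sum of independent Bernoulli variables with means $\alpha_1,\dots,\alpha_k$. Moreover,

$$E\frac1{(J_k+1)(J_k+2)}=\int_0^1x\,E[(1-x)^{J_k}]\,dx\le\int_0^1xe^{-\tau_kx}\,dx\le\frac4{(\tau_k+1)^2}.$$

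By (A.4) and the Cauchy–Schwarz inequality, $\|Q_kG^i\|\le(Cp/(\tau_k+1))^i$ for $i=1,2$. Hence

$$\|Q_k(I+aG)^i\|\le Cp^2\qquad(i=1,2,\quad0\le a\le\tau_k+1).\tag{A.6}$$

*Step 2: one block.* Suppose the steps of block $j$ up to $k_*$ are $k_0+1,\dots,k_1$. Put $a=2^j$ and $B=I+aG$. Apply Lemma A.6 with $\Delta=\Delta_j$ and $\lambda=ae^{-b\Delta_j}$. Set $R_{k_0}=R(b)=B^{-1}$ and

$$R_k=R(\beta_k)=\big(I+(a/\alpha_k)G_{\beta_k}\big)^{-1},\qquad k_0<k\le k_1.$$

Since the schedule is monotone,

$$\sum_{k=k_0+1}^{k_1}\|R_k-R_{k-1}\|\le\eta,\qquad\|R_k-B^{-1}\|\le\eta.\tag{A.7}$$

Define $Y_k=Q_kBR_k$. Then $Y_{k_0}=Q_{k_0}$, and $\|Y_{k_1}-Q_{k_1}\|\le Cp^2\eta$ by (A.6) and (A.7). The identities

$$R_kP_{\beta_k}=R_k-\frac{\alpha_k}{a}(I-R_k),\qquad Q_kB=Q_{k-1}B(I-\alpha_kG)$$

give

$$Y_{k-1}P_{\beta_k}-Y_k=Q_{k-1}B(R_{k-1}-R_k)P_{\beta_k}+\frac{\alpha_k}{a}\,Q_{k-1}B^2(R_k-B^{-1}).$$

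The sum of $\alpha_k$ over the block is at most $a+1\le2a$. Telescoping and using (A.6) and (A.7), we obtain

$$\|Q_{k_0}P_{\beta_{k_0+1}}\cdots P_{\beta_{k_1}}-Q_{k_1}\|\le Cp^2\eta.$$

At most $1+\log_2(T+1)\le Cp$ blocks occur up to $k_*$. Therefore

$$\|P_{\beta_1}\cdots P_{\beta_{k_*}}-Q_{k_*}\|\le Cp^3\eta.\tag{A.8}$$

*Step 3: replacing $Q_{k_*}$ by a power.* If $\alpha_k=1$ for all $k\le k_*$, then $Q_{k_*}=P^t$. Otherwise a block with $\Delta_j\ge1$ has been reached, so $\tau_{k_*}+1\ge e^{b/2}$. Since $\operatorname{Var}(J_{k_*})\le\tau_{k_*}$, (A.5) gives

$$\|Q_{k_*}-P^t\|\le48p\,\frac{E|J_{k_*}-t|}{t+1}\le48p\,\frac{\sqrt{\tau_{k_*}}+1}{t+1}\le Cpe^{-b/4}.\tag{A.9}$$

If $k_*=m$, the proof is complete.

*Step 4: the remaining steps.* If $k_*<m$, then $t\ge T$, and (A.3) gives $\|P^t-\Pi_b\|\le e^{-p}$. Since $\Pi_\beta P_\beta=\Pi_\beta$, telescoping and Lemma A.6 give

$$\|\Pi_bP_{\beta_{k_*+1}}\cdots P_{\beta_m}-\Pi_{\beta_m}\|\le\eta,\qquad\|\Pi_{\beta_m}-\Pi_b\|\le\eta.$$

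Thus the remaining steps change $P^t$ by at most $2e^{-p}+2\eta$. Together with (A.8) and (A.9), this proves the lemma. ∎

### A.3. Result on Rademacher complexity

The following statement combines symmetrization with Dudley's entropy bound.

**Theorem A.8** ([16], Lemma 2.3.1 and Corollary 2.2.8). *Let $\mathcal F$ be a class of measurable $[0,1]$-valued functions with finite covering numbers $\mathcal N(\varepsilon)$ in the supremum norm. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. Then*

$$E\sup_{f\in\mathcal F}\Big|E[f(z_1)]-\frac1n\sum_{i=1}^nf(z_i)\Big|\le2E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(z_i)\Big|\le\frac{C}{\sqrt n}\int_0^1\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon.$$
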